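\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,microtype,xspace,hyperref}
\usepackage{enumitem}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\newcommand{\clique}{\textsc{Congested Clique}\xspace}
\newcommand{\prune}{\textsc{Prune}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\subpoly}{2^{O(\sqrt{\log n\log\log n})}}
\DeclareMathOperator{\cost}{cost}

\title{Deterministic Exact Shortest Paths in Sub-Polynomial Time\\ in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give \emph{deterministic} algorithms with sub-polynomial round complexity for shortest paths in \emph{directed} graphs in the \clique model. For $n$-node graphs whose weights are non-negative integers bounded by a polynomial in $n$, we obtain:
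\begin{itemize}
\item \emph{Exact} single-source shortest paths in $\subpoly$ rounds. Previous deterministic algorithms take polynomially many rounds, even for a BFS tree of an undirected graph.
\item A $(1+\epsilon)$-approximation of the distances from $O(\sqrt n)$ sources in $\subpoly\cdot\epsilon^{-O(1)}$ rounds.
\end{itemize}
Both results rest on a deterministic construction of shortcuts. Its main ingredient replaces random pivots: in a graph with short paths, it either finds a node with many ancestors and many descendants, or covers all paths by small clusters. We do not use fast matrix multiplication. The single-source algorithm also runs on a deterministic PRAM with $n^{2+o(1)}$ work and $n^{o(1)}$ depth, which is almost optimal for dense graphs.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\clearpage

\section{Introduction}

Breadth-first search, directed reachability and single-source shortest paths (SSSP) have near-linear time sequential algorithms, but they have long resisted parallelization. We study them in the \clique model. There are $n$ nodes, and in each synchronous round every node may send a separate $O(\log n)$-bit message to every other node. The input is a graph on the same nodes, and each node initially knows its own incoming and outgoing edges.

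\subsection{Exact and directed distances in the congested clique}

Approximate distances in undirected graphs can be computed very quickly in this model. Polylogarithmic time suffices for $(1+\epsilon)$-approximate distances from one source~\cite{BKKL}, and even from $\widetilde O(\sqrt n)$ sources~\cite{CDKL}. In unweighted graphs this drops to $\mathrm{poly}(\log\log n)$ rounds for $O(\sqrt n)$ sources~\cite{DP}. A constant approximation of all weighted distances takes $O(\log\log\log n)$ rounds~\cite{BCCDL}, also deterministically~\cite{CDMV}.

The published bounds are much weaker when the distances must be exact or the graph is directed. For exact weighted SSSP, an $\widetilde O(\sqrt n)$-round algorithm~\cite{Nan} was followed by an $\widetilde O(n^{1/3})$-round algorithm that computes all distances in a directed graph~\cite{CKKLPS}. Censor-Hillel, Dory, Korhonen and Leitersdorf~\cite{CDKL} then gave a deterministic $\widetilde O(n^{1/6})$-round algorithm for undirected graphs. Undirected BFS, directed reachability and approximate directed distances take $n^{1-2/\omega+o(1)}$ rounds~\cite{CKKLPS}, where $\omega$ is the matrix multiplication exponent. This is $O(n^{0.157})$ with $\omega<2.3712$~\cite{Dupont}, and $n^{1/9+o(1)}$ with the recently announced bound $\omega\le 9/4$~\cite{OpenAI}. It is polynomial unless $\omega=2$.

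The authors of~\cite{CDKL} ask for a polylogarithmic exact SSSP algorithm and for a sub-polynomial directed SSSP algorithm. They observe that a sub-polynomial bound is missing even for BFS, and Dory and Parter~\cite{DP} point to the same gap. All algorithms of~\cite{CDKL} are deterministic, and we keep this requirement.

\begin{question}\label{q:main}
Is there a \emph{deterministic} sub-polynomial algorithm for exact SSSP? Is there one for directed graphs?
\end{question}

\subsection{Our contributions}

Throughout, edge weights are non-negative integers bounded by a polynomial in $n$. We write $\Oh(f)$ for $f\cdot\subpoly$, so that $\Oh(1)=n^{o(1)}$.

\paragraph{Exact single-source shortest paths.} Our main result answers both parts of Question~\ref{q:main}.

\begin{theorem}\label{thm:sssp}
In a directed graph with polynomially bounded non-negative integer weights, the exact distances from a source and a shortest-path tree can be computed deterministically in $\subpoly$ rounds of the \clique.
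\end{theorem}

BFS and single-source reachability are special cases. The bound is sub-polynomial, but it is not polylogarithmic.

\paragraph{Multi-source shortest paths.} The multi-source algorithm of~\cite{CDKL} is limited to undirected graphs because its hopsets are. We construct directed hopsets and obtain the following.

\begin{theorem}\label{thm:mssp}
Let $0<\epsilon\le1$. In a directed graph with polynomially bounded non-negative integer weights, $(1+\epsilon)$-approximate distances from a set $S$ of sources to all nodes can be computed deterministically in
\[\Oh\biggl(\frac{|S|^{2/3}}{n^{1/3}}+\epsilon^{-O(1)}\biggr)\]
rounds of the \clique. This is $n^{o(1)}$ for constant $\epsilon$ and $|S|=O(\sqrt n)$.
\end{theorem}

\paragraph{Parallel algorithms.} Theorem~\ref{thm:sssp} does not rely on free local computation. We derive it from a PRAM algorithm.

\begin{theorem}\label{thm:pram}
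There are deterministic CREW PRAM algorithms with $\Oh(n^2)$ work and $\Oh(1)$ depth for
\begin{enumerate}
\item exact SSSP in directed graphs with polynomially bounded non-negative integer weights, and
\item listing the strongly connected components of a directed graph in topological order.
\end{enumerate}
Both also run in $\Oh(1)$ rounds of the \clique.
\end{theorem}

The classical low-depth algorithm for single-source reachability computes reachability between all pairs. This is known as the \emph{transitive closure bottleneck}~\cite{KR}. For graphs with $n^{2-o(1)}$ edges, Theorem~\ref{thm:pram} removes it deterministically, up to $n^{o(1)}$ factors in work and depth.

\subsection{Our techniques}

\paragraph{Shortcuts.} The core task is to add edges of the transitive closure to a directed acyclic graph (DAG), so that every reachable pair is joined by few edges. We may assume that all paths of the DAG are already fairly short, since the construction can be applied repeatedly to halve hop counts. A single search is then cheap, but we can afford only $n^{o(1)}$ searches of the whole graph.

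Given a DAG on $m$ nodes and a parameter $g$, we choose a few \emph{hubs} and join them to all their ancestors and descendants. We also choose overlapping \emph{clusters} of $O(m/g)$ nodes and recurse on them. Two properties make the recursion work. The part of a path that no hub bypasses splits into polylogarithmically many pieces, each inside a cluster. Moreover, the \emph{cost} of the clusters, defined as the sum of their squared sizes, is $\widetilde O(m^2)$. Neither loss grows polynomially with $g$.

\paragraph{Heavy nodes without sampling.} Parallel shortcut algorithms~\cite{Fineman,JLS} choose pivots at random, which hits large sets of ancestors and descendants without ever listing them. Deterministic hitting set algorithms~\cite{PY,CDMV} need the sets explicitly, and the standard way to estimate their sizes is also randomized~\cite{Cohen97}.

We avoid these estimates. Call a node \emph{$\tau$-heavy} if it has at least $\tau$ ancestors and at least $\tau$ descendants. We show how to either find one $\tau$-heavy node, or cover all paths by clusters of size $O(\tau)$ and cost $\widetilde O(m\tau)$. We start with $\tau$ candidates and repeatedly halve their number, while doubling the number of private ancestors and descendants of each. Fractional matchings make this robust: a single candidate that reaches everything cannot make the others look good. If the doubling always succeeds, the last candidate is heavy. If it fails, the failure exhibits a cluster.

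\paragraph{Following a path.} Suppose a node $z$ reaches the start of a path. Among the descendants of $z$, we keep deleting the descendants of $\tau$-heavy nodes until the rest can be covered. We can afford this for $\widetilde O(m/\tau)$ nodes $z$. The path leaves the covered part only at a descendant of a heavy node $a$, and at least $\tau$ nodes lie between $z$ and $a$. These sets are explicit, so we can hit all of them with $\widetilde O(m/\tau)$ nodes and continue from those with threshold $2\tau$. We stop at threshold about $m/g$. In this way the path is covered until some hub lies between the original node $z$ and the path.

\paragraph{Pairs of hubs.} It remains to choose starting nodes for which no hub gets in between. We take them from the descendants of one hub after removing the ancestors of another. A combinatorial lemma shows that every path splits into $O(\log^2 m)$ pieces, for each of which one such pair removes all offending hubs.

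The construction is circular, because the hubs determine the starting nodes and the starting nodes determine which hubs are needed. We resolve this by restarting whenever a new hub is needed. Each new hub lies between $(m/g)^2$ pairs of nodes that had no hub between them, so there are at most $g^2$ restarts.

\subsection{Additional related work}

\paragraph{Parallel reachability and shortest paths.} Early trade-offs between work and depth appear in~\cite{UY,Spencer,KS}. Fineman~\cite{Fineman} obtained near-linear work with sublinear depth for reachability, and Jambulapati, Liu and Sidford~\cite{JLS} reduced the depth to $n^{1/2+o(1)}$. These randomized algorithms were extended to approximate~\cite{CFR} and exact~\cite{RHMGZ,CF} distances. For dense graphs, Ashvinkumar, Bernstein, Probst Gutenberg and Saranurak~\cite{ABPS} obtain near-linear work with depth $n^{0.136}$ for reachability and $n^{1/4+o(1)}$ for shortest paths. Hoppenworth, Li, Mahabadi and Tarnawski~\cite{HLMT} improve the trade-off for shortest paths using fast matrix multiplication; the depth remains polynomial unless $\omega=2$. Kogan and Parter~\cite{KP} obtain polylogarithmic depth for reachability by building shortcuts without first computing the whole transitive closure.

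\paragraph{Shortcuts and hopsets.} Deterministic sequential constructions of shortcuts are studied in~\cite{BDHNR}. We do not try to keep the number of added edges small. By Hesse's lower bound~\cite{Hesse}, a near-linear number of shortcuts cannot give sub-polynomial diameter in every sparse graph.

\paragraph{Ideas that we use.} The reweighting in Lemma~\ref{lem:test} is a variant of proportional allocation~\cite{AZM}. We run it on path counts, which Cohen~\cite{Cohen95} used for flows in shallow networks. Overlapping covers of paths replace random decompositions in the sequential algorithm of Haeupler, Jiang and Saranurak~\cite{HJS}. Our bound on the number of restarts resembles the rectangle-counting argument of Larsen and Williams~\cite{LW}. Section~\ref{sec:hopsets} uses the standard techniques of weight rounding~\cite{KS} and hop halving~\cite{CFR}. The reduction from exact to approximate distances in Section~\ref{sec:sssp} is due to Rozho\v{n} et al.~\cite{RHMGZ}, and we include a proof for completeness.

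\subsection{Preliminaries}

\paragraph{Notation.} Logarithms are to base $2$, and $n$ is larger than a suitable constant. Graphs are directed and have no loops. We write $d(u,v)$ for the distance from $u$ to $v$, and $u\preceq v$ if $u$ reaches $v$; every node reaches itself. For a set $X$ of nodes of a graph $F$, let $R^+_F(X)$ be the set of nodes reachable from $X$, and let $R^-_F(X)$ be the set of nodes that reach $X$. We omit $F$ when it is clear.

A graph is \emph{$h$-shallow} if every pair $u\preceq v$ is joined by a path of at most $h$ edges. A DAG has \emph{height} at most $h$ if all its paths have at most $h$ edges. In that case every induced subgraph is $h$-shallow. We always take $h\ge1$.

\paragraph{Clusters.} Let $\mathcal C$ be a family of node sets, called clusters, and let $\cost(\mathcal C)=\sum_{C\in\mathcal C}|C|^2$. A path is \emph{$k$-covered} by $\mathcal C$ if its sequence of nodes can be cut into at most $k$ consecutive blocks, each contained in a cluster. We allow empty paths.

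\paragraph{Basic steps.} We describe our algorithms for a CREW PRAM with $O(\log n)$-bit words. Graphs are stored as matrices and node sets as bit vectors, so the address space stays within the stated work bounds. A \emph{basic step} on an $h$-shallow graph with at most $m$ nodes is a deterministic computation that uses $m^2$ processors for $(h\log m)^{O(1)}$ time. Computing $R^+(X)$ or $R^-(X)$ by $h$ Boolean matrix--vector products is a basic step. So are the usual operations on node sets.

\paragraph{Simulation.} Lenzen's deterministic routing algorithm~\cite{Lenzen} delivers a set of messages in $O(1)$ rounds, provided that every node sends and receives at most $n$ of them. A crude simulation based on it suffices for us.

\begin{lemma}\label{lem:sim}
Let $\kappa\le n^{O(1)}$ be a positive integer. A deterministic CREW PRAM with $\kappa n^2$ processors and $\kappa n^2$ memory cells can be simulated deterministically in the \clique, using $O(\kappa^2\log n)$ rounds per time step.
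\end{lemma}

\begin{proof}
Concurrent reads can be removed by sorting, at the price of an $O(\log n)$ factor in time and a constant factor in memory~\cite{KR}. Divide the processors into $\kappa$ classes of size $n^2$, and let every node simulate $n$ processors of each class. Divide the cells into $O(\kappa)$ classes in the same way. The accesses from one class of processors to one class of cells are exclusive, so every node sends and receives at most $n$ of them. Route the requests and replies separately for each pair of classes.
\end{proof}

\paragraph{Source detection.} We use one of the distance tools of~\cite{CDKL}, which is based on output-sensitive sparse matrix multiplication.

\begin{lemma}[{\cite[Theorem 19]{CDKL}}]\label{lem:detect}
In a directed graph with polynomially bounded non-negative integer weights, the minimum weights of paths with at most $\beta$ edges from each node of $S$ to each node can be computed deterministically in $O\bigl((|S|^{2/3}/n^{1/3}+1)\beta\bigr)$ rounds.
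\end{lemma}

\section{Reachability tools}\label{sec:tools}

A node $c$ is \emph{$\tau$-heavy} in a graph $F$ if $|R_F^+(c)|\ge\tau$ and $|R_F^-(c)|\ge\tau$. In this section we show how to either find a heavy node or cover all paths by small clusters.

\subsection{Testing expansion}

A set $Z$ is \emph{$b$-expanding} in $F$ if $|R^+_F(Y)|\ge b|Y|$ for every $Y\subseteq Z$. Subsets of a $b$-expanding set are $b$-expanding.

\begin{lemma}\label{lem:test}
Let $F$ be an $h$-shallow graph with at most $m$ nodes, let $Z$ be a set of its nodes, and let $b\le m$ be a positive integer. In one basic step we can compute a set $Z'\subseteq Z$ such that $|R^+(Z')|\le 16b|Z|$ and $Z\setminus Z'$ is $b$-expanding.
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of $F$, and let $B=(I+A)^h$. The entry $B[z,v]$ is a positive integer if $z\preceq v$, and is zero otherwise. Every row of $B$ sums to at most $m^h$. We never form $B$; we only multiply vectors by it.

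Every node $v$ has a weight $p_v$, initially $1$. For $z\in Z$, let $D_z$ be the smallest number of the form $2^i$, with $i\in\mathbb Z$, that is at least $\sum_v B[z,v]p_v$. Define the \emph{flow} from $z$ to $v$ and the \emph{load} of $v$ by
\[ f(z,v)=\frac{B[z,v]\,p_v}{D_z},\qquad\qquad \ell_v=8b\sum_{z\in Z}f(z,v). \]
The total flow out of each $z$ lies in $(1/2,1]$. In one iteration we simultaneously halve the weights of all nodes with load greater than $1$, and then recompute the flows. We perform $r=\lceil h\log m\rceil+2$ iterations. Let $U$ be the set of nodes whose weight was halved at least once, and output
\[ Z'=\{z\in Z: R^+(z)\subseteq U\}. \]

In an iteration, each $D_z$ either stays the same or is halved. Hence the new load of $v$ lies in $[\ell_v/2,\ell_v]$ if $p_v$ was halved, and in $[\ell_v,2\ell_v]$ otherwise. This has two consequences.

First, a node of $U$ has load greater than $1/2$ just after its last halving, and its load does not decrease afterwards. The loads sum to at most $8b|Z|$, so $|R^+(Z')|\le|U|\le16b|Z|$.

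Second, a load that is at most $2$ remains at most $2$. So a node with final load greater than $2$ was halved in every iteration, and has weight $2^{-r}$. Consider the final flow out of a node $z\in Z\setminus Z'$. Since $z$ reaches a node of weight $1$, we have $D_z\ge1$. Thus $z$ sends at most $m^h2^{-r}\le1/4$ to nodes with load greater than $2$, and more than $1/4$ to the other nodes. Each of the other nodes receives at most $1/(4b)$ in total. Therefore every $Y\subseteq Z\setminus Z'$ reaches at least $b|Y|$ nodes.

An iteration multiplies one vector by $B$ and one by $B^{\mathsf T}$, which amounts to $2h$ products with $I+A$ or its transpose. All numbers are dyadic rationals of $O(h\log m)$ bits, so the arithmetic is exact. Finally, $Z'$ is found by one backward search from the complement of $U$.
\end{proof}

\subsection{Finding a heavy node}

\begin{lemma}\label{lem:probe}
Let $\tau=2^L$ for an integer $L\ge0$. Let $F_0\subseteq F_1\subseteq\dots\subseteq F_L$ be $h$-shallow graphs with at most $m$ nodes, where $F_0$ has at least $\tau$ nodes. In $O(\log m)$ basic steps we can find one of the following:
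\begin{enumerate}
\item a node that is $\tau$-heavy in $F_L$;
\item an index $1\le i\le L$, a sign $\sigma\in\{+,-\}$ and a set $Y$ of nodes of $F_0$ such that
\[ |R^\sigma_{F_{i-1}}(Y)|\ge\tau/4\qquad\text{and}\qquad |R^\sigma_{F_i}(Y)|\le32\tau. \]
\end{enumerate}
\end{lemma}

\begin{proof}
We construct sets $Z_0\supseteq Z_1\supseteq\cdots$ such that $|Z_i|=\tau/2^i$, and $Z_i$ is $2^i$-expanding both in $F_i$ and in the reverse of $F_i$. Any $\tau$ nodes of $F_0$ can serve as $Z_0$.

Given $Z_{i-1}$, apply Lemma~\ref{lem:test} to it with $b=2^i$, once in $F_i$ and once in the reverse of $F_i$. Call the outputs $Y^+$ and $Y^-$. Since $b|Z_{i-1}|=2\tau$, we have $|R^\sigma_{F_i}(Y^\sigma)|\le32\tau$ for both signs.

If $|Y^\sigma|\ge|Z_{i-1}|/4$ for some $\sigma$, the expansion of $Z_{i-1}$ gives $|R^\sigma_{F_{i-1}}(Y^\sigma)|\ge2^{i-1}|Y^\sigma|\ge\tau/4$, and we have outcome~(2). Otherwise, more than half of $Z_{i-1}$ lies outside $Y^+\cup Y^-$, and we take $|Z_{i-1}|/2$ of these nodes as $Z_i$. If we reach $Z_L$, its only node is $\tau$-heavy in $F_L$.
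\end{proof}

\subsection{Covering paths}

If we deleted each cluster as soon as it was found, a path could cross all of the clusters in turn. We therefore keep clustered nodes in the graph and raise their \emph{level}. The nested graphs of Lemma~\ref{lem:probe} will correspond to these levels.

\begin{lemma}\label{lem:cover}
Let $F$ be a DAG with at most $m$ nodes and height at most $h$, and let $\tau\le m$ be a power of two. In $O((m/\tau)\log^2m)$ basic steps we can find either a node that is $\tau$-heavy in $F$, or a family $\mathcal C$ such that
\begin{enumerate}
\item every cluster has at most $32\tau$ nodes, and $\cost(\mathcal C)=O(m\tau\log m)$;
\item every path of $F$ is $O(\log m)$-covered by $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\log\tau$. Every node has a level in $\{0,\dots,L\}$, initially $0$. At any moment, $F_i$ denotes the subgraph induced by the nodes of level at most $i$. In particular, $F_L=F$.

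While $F_0$ has at least $\tau$ nodes, we apply Lemma~\ref{lem:probe}. If it returns a heavy node, we output that node and stop. If it returns $(i,\sigma,Y)$, we create the cluster $C=R^\sigma_{F_i}(Y)$, say that it has \emph{type} $(i,\sigma)$, and set the level of all its nodes to $i$. When fewer than $\tau$ nodes have level $0$, they form one last cluster.

Levels never decrease. Each iteration raises the level of every node in $R^\sigma_{F_{i-1}}(Y)\subseteq C$, and there are at least $\tau/4$ such nodes. So at most $4mL/\tau+1$ clusters are created. This gives the running time and property~(1).

For property~(2), we show by induction on $i$ that a path $P$ whose nodes have final level at most $i$ is $(2i+1)$-covered. For $i=0$, the path lies in the last cluster. Let $i\ge1$. The path was contained in $F_i$ at all times. Hence a cluster of type $(i,+)$ that contains a node of $P$ contains all later nodes of $P$, and a cluster of type $(i,-)$ that contains a node of $P$ contains all earlier ones. Remove from $P$ the longest suffix contained in a cluster of type $(i,+)$, and the longest prefix contained in a cluster of type $(i,-)$. What remains is a subpath that meets no cluster of either type. Every node of level $i$ lies in such a cluster, so the remaining nodes have level at most $i-1$, and the induction hypothesis applies.
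\end{proof}

We mostly use this lemma through a procedure that deletes heavy nodes until a cover is found.

\begin{lemma}\label{lem:prune}
Let $H$ be a DAG with $m$ nodes and height at most $h$, let $U$ be a set of its nodes, and let $\tau\le m$ be a power of two. There is a procedure $\prune(U,\tau)$ that takes $O((m/\tau)^2\log^2m)$ basic steps and returns a set $A\subseteq U$ of \emph{pivots} and a family $\mathcal C$ such that
\begin{enumerate}
\item $|A|\le m/\tau$, and $|U\cap R_H^-(a)|\ge\tau$ for every $a\in A$;
\item every cluster has at most $32\tau$ nodes, and $\cost(\mathcal C)=O(m\tau\log m)$;
\item every path inside $U\setminus R_H^+(A)$ is $O(\log m)$-covered by $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $A=\emptyset$ and apply Lemma~\ref{lem:cover} to $H[U\setminus R_H^+(A)]$. If it returns a family, stop. If it returns a heavy node, add that node to $A$ and repeat. Each added node has at least $\tau$ ancestors in $U$, and removes at least $\tau$ nodes from $U\setminus R_H^+(A)$.
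\end{proof}

\section{Shortcuts}\label{sec:shortcuts}

\subsection{Construction overview}

A \emph{shortcut} of a graph is an edge $(u,v)$ with $u\preceq v$. The goal of this section is the following theorem. It is important that the hop bound does not depend on $h$.

\begin{theorem}\label{thm:shortcuts}
There is a non-decreasing integer function $\beta(N)=2^{O(\sqrt{\log N\log\log N})}$ with the following property. Given a DAG with $N$ nodes and height at most $h$, a deterministic PRAM algorithm computes shortcuts whose addition makes it $\beta(N)$-shallow. The algorithm has depth $(h\beta(N))^{O(1)}$ and work $N^2(h\beta(N))^{O(1)}$.
\end{theorem}

The proof applies the next decomposition recursively.

\begin{lemma}\label{lem:decomp}
Let $H$ be a DAG with $m$ nodes and height at most $h$, and let $g\ge2$ be a power of two with $g^8\le m$. In $(g\log m)^{O(1)}$ basic steps we can compute a set $T$ of at most $g^2$ \emph{hubs} and a family $\mathcal C$ such that
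\begin{enumerate}
\item every cluster has at most $64m/g$ nodes, and $\cost(\mathcal C)=O(m^2\log^3m)$;
\item every path $x_1,\dots,x_r$ of $H$ has a prefix $x_1,\dots,x_k$, with $0\le k\le r$, that is $O(\log^4m)$-covered by $\mathcal C$, and if $k<r$ then $x_{k+1}\preceq c\preceq x_r$ for some $c\in T$.
\end{enumerate}
\end{lemma}

\subsection{The decomposition}

\subsubsection{Algorithm description}

Here $\preceq$, $R^+$ and $R^-$ refer to $H$. We introduce an auxiliary element $\bot$ that reaches itself and every node, and that no node reaches. As sets of nodes of $H$, we take $R^+(\bot)=V(H)$ and $R^-(\bot)=\emptyset$. We write $T_\bot=T\cup\{\bot\}$.

Let $M$ be the power of two with $m\le M<2m$. Set $J=7\log g$, and $\tau_j=2^jM/g^8$ for $0\le j\le J$. These thresholds are powers of two between $1$ and $\tau_J=M/g\le m$. The algorithm starts with $T=\emptyset$.

\begin{oframed}
\begin{enumerate}
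\item Set $\mathcal C=\emptyset$. For every ordered pair $c,c'\in T_\bot$, let $U_{c,c'}=R^+(c)\setminus R^-(c')$ and run $\prune(U_{c,c'},M/g^4)$. Add its clusters to $\mathcal C$, and call its pivot set $A_{c,c'}$. Let $S_0$ be the union of the sets $A_{c,c'}$.
\item For $j=0,\dots,J-1$:
\begin{itemize}
\item For every $z\in S_j$, run $\prune(R^+(z),\tau_j)$. Add its clusters to $\mathcal C$, and call its pivot set $A^j_z$.
\item Greedily compute a set $S_{j+1}$ that intersects $R^+(z)\cap R^-(a)$ for all $z\in S_j$ and $a\in A^j_z$.
\end{itemize}
\item For every $z\in S_J$, let
\[ U_z=R^+(z)\setminus R^+\bigl(T\cap R^+(z)\bigr), \]
and apply Lemma~\ref{lem:cover} to $H[U_z]$ with threshold $\tau_J$.
\item If some call in Step~(3) returns a heavy node, add one such node to $T$ and restart from Step~(1). Otherwise, add the clusters from Step~(3) to $\mathcal C$, and output $T$ and $\mathcal C$.
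\end{enumerate}
\end{oframed}

The greedy rule in Step~(2) repeatedly picks a node that lies in the largest number of sets not yet intersected.

\subsubsection{Complexity}

\begin{claim}\label{cl:restarts}
The algorithm restarts at most $g^2$ times. In particular, $|T|\le g^2$.
\end{claim}

\begin{proof}
Call an ordered pair $(u,v)$ of nodes \emph{served} if $u\preceq q\preceq v$ for some $q\in T$. Suppose that $c$ is added to $T$ because it is $\tau_J$-heavy in $H[U_z]$. Then there are at least $\tau_J^2$ pairs $u,v\in U_z$ with $u\preceq c\preceq v$, and all of them are now served.

None of them was served before. Indeed, if $u\preceq q\preceq v$ for an earlier hub $q$, then $z\preceq u$ gives $q\in T\cap R^+(z)$, which contradicts $v\in U_z$. There are $m^2$ pairs in total, so at most $m^2/\tau_J^2\le g^2$ hubs are added.
\end{proof}

\begin{claim}\label{cl:cost}
The algorithm takes $(g\log m)^{O(1)}$ basic steps, and its output satisfies property~(1) of Lemma~\ref{lem:decomp}.
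\end{claim}

\begin{proof}
Step~(1) considers at most $(g^2+1)^2\le4g^4$ pairs, and each gives at most $g^4$ pivots. Hence $|S_0|\le4g^8=4M/\tau_0$.

In iteration $j$ of Step~(2) there are at most $m^2$ sets to intersect, each of size at least $\tau_j$ by Lemma~\ref{lem:prune}. Every greedy choice intersects at least a $\tau_j/m$ fraction of the remaining sets, so $|S_{j+1}|=O((m/\tau_j)\log m)$. Since $\tau_{j+1}=2\tau_j$, we obtain, with an absolute constant,
\begin{equation}\label{eq:S}
|S_j|=O\bigl((m/\tau_j)\log m\bigr)\qquad\text{for } 0\le j\le J.
\end{equation}

Only the clusters built after the last restart are output. Those of Step~(1) have cost $O(g^4\cdot m(M/g^4)\log m)=O(m^2\log m)$. By~\eqref{eq:S}, those built for the nodes of $S_j$ have cost $O(|S_j|\,m\tau_j\log m)=O(m^2\log^2m)$. Summing over the $J+1=O(\log m)$ values of $j$ gives $O(m^2\log^3m)$. Every threshold is at most $M/g$, so every cluster has at most $32M/g\le64m/g$ nodes.

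Finally, every threshold $\tau$ satisfies $m/\tau\le g^8$. Hence the number of calls, the number of basic steps per call, the number of sets to intersect and the number of greedy choices are all $(g\log m)^{O(1)}$. So is the number of restarts.
\end{proof}

\subsubsection{Correctness}

From now on, all sets refer to the execution after the last restart. We first show that a path can be followed from a node of $S_0$, as long as no hub lies in between.

\begin{claim}\label{cl:follow}
Let $P$ be a path from $x$ to $y$, and let $a\in S_0$ satisfy $a\preceq x$. If no hub $q\in T$ satisfies $a\preceq q\preceq y$, then $P$ is $O(\log^2m)$-covered by $\mathcal C$.
\end{claim}

\begin{proof}
We cover $P$ from its start in stages $j=0,\dots,J$. At the beginning of stage $j$ we have an uncovered suffix $P_j$, and a node $z_j\in S_j$ such that $a\preceq z_j$ and $P_j\subseteq R^+(z_j)$. Initially $P_0=P$ and $z_0=a$.

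Let $j<J$. By Lemma~\ref{lem:prune}, the longest prefix of $P_j$ that avoids $R^+(A^j_{z_j})$ is $O(\log m)$-covered. If this is all of $P_j$, we are done. Otherwise, let $P_{j+1}$ be the rest of $P_j$. Some $a'\in A^j_{z_j}$ reaches its first node, and $S_{j+1}$ contains a node $z_{j+1}$ with $z_j\preceq z_{j+1}\preceq a'$. This node has the required properties.

In stage $J$, the path $P_J$ lies inside $U_{z_J}$. Otherwise, some node $v$ of $P_J$ and some hub $q$ would satisfy $a\preceq z_J\preceq q\preceq v\preceq y$. The call for $z_J$ in Step~(3) returned a family, so $P_J$ is $O(\log m)$-covered. There are $O(\log m)$ stages.
\end{proof}

Next we show that a few pairs of hubs remove all the hubs that could violate the hypothesis of Claim~\ref{cl:follow}. This lemma holds for every set $T$ of nodes.

\begin{lemma}\label{lem:pairs}
Let $x_1,\dots,x_k$ be a path of $H$. The set $\{1,\dots,k\}$ can be partitioned into at most $(1+\log|T_\bot|)^2$ intervals so that, for each interval $[i,j]$, there are $c,c'\in T_\bot$ such that
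\begin{enumerate}
\item $c\preceq x_i$ and $c'\preceq x_k$;
\item every $q\in T_\bot$ with $c\preceq q\preceq x_j$ satisfies $q\preceq c'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q(c,j)=\{q\in T_\bot: c\preceq q\preceq x_j\}$. We describe an operation that splits an interval, and then apply it twice.

Given an interval $[i,j]$ and an element $c_0\in T_\bot$ with $c_0\preceq x_i$, define
\[ \gamma(l)=\min\bigl\{|Q(q,j)|: q\in Q(c_0,l)\bigr\}\qquad\text{for } i\le l\le j. \]
The minimum exists because $c_0\in Q(c_0,l)$, and it is at least $1$ because $q\in Q(q,j)$. The function $\gamma$ is non-increasing and is at most $|T_\bot|$. So grouping the indices by the value of $\lfloor\log\gamma(l)\rfloor$ splits $[i,j]$ into at most $1+\log|T_\bot|$ intervals.

For such an interval $[i',j']$, let $c$ be an element attaining the minimum in $\gamma(i')$. Then $c_0\preceq c\preceq x_{i'}$. If $q\in Q(c,j')$, then $q\in Q(c_0,j')$, and so
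\[ |Q(q,j)|\ge\gamma(j')>\gamma(i')/2=|Q(c,j)|/2. \]
Since $Q(q,j)\subseteq Q(c,j)$, we conclude that
\begin{equation}\label{eq:half}
\text{every element of $Q(c,j')$ reaches more than half of $Q(c,j)$.}
\end{equation}

Apply the operation to $[1,k]$ and $\bot$. For each resulting interval $[i_1,j_1]$ with element $c_1$, apply it again to $[i_1,j_1]$ and $c_1$. This gives at most $(1+\log|T_\bot|)^2$ intervals. Let $[i_2,j_2]\subseteq[i_1,j_1]$ be one of them, with element $c_2$, and put
\[ X=Q(c_2,j_1),\qquad Y=Q(c_1,k). \]
The set $X$ is non-empty, and $X\subseteq Q(c_1,j_1)$ because $c_1\preceq c_2$. By~\eqref{eq:half} for the first application, every element of $X$ reaches more than half of $Y$. By averaging, some $c'\in Y$ is reached by more than half of $X$.

By~\eqref{eq:half} for the second application, every $q\in Q(c_2,j_2)$ reaches more than half of $X$. Hence $q$ reaches an element of $X$ that reaches $c'$, so $q\preceq c'$. The pair $(c_2,c')$ therefore satisfies both conditions for $[i_2,j_2]$.
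\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
By Claims~\ref{cl:restarts} and~\ref{cl:cost}, it remains to prove property~(2). Let $x_1,\dots,x_k$ be the longest prefix in which no node reaches $T\cap R^-(x_r)$. If $k<r$, then $x_{k+1}\preceq c\preceq x_r$ for some hub $c$, as required.

Suppose $k\ge1$, and apply Lemma~\ref{lem:pairs} to the prefix. Consider an interval $[i,j]$ with its pair $(c,c')$. The element $c$ reaches all of $x_i,\dots,x_j$. None of these nodes reaches $c'$, because $c'$ is either $\bot$ or a hub that reaches $x_r$. So this subpath lies in $U_{c,c'}$.

By Lemma~\ref{lem:prune}, the longest prefix of the subpath that avoids $R^+(A_{c,c'})$ is $O(\log m)$-covered. If anything remains, its first node is reached by some $a\in A_{c,c'}\subseteq S_0$. Suppose that a hub $q$ satisfies $a\preceq q\preceq x_j$. Then $c\preceq a\preceq q\preceq x_j$, so Lemma~\ref{lem:pairs} gives $q\preceq c'$. It follows that $a\preceq c'$, which contradicts $a\in U_{c,c'}$. Hence there is no such hub, and by Claim~\ref{cl:follow} the remainder is $O(\log^2m)$-covered.

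There are $O(\log^2m)$ intervals, so $x_1,\dots,x_k$ is $O(\log^4m)$-covered.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:shortcuts}]
Let $g$ be the smallest power of two that is at least $2^{12}$ and at least $2^{\sqrt{\log N\log\log N}}$. We process a DAG $H$ with $m$ nodes as follows, starting with the input. If $m<g^8$, we do nothing. Otherwise, we apply Lemma~\ref{lem:decomp}. For each hub we add shortcuts from all its ancestors and to all its descendants in $H$. We then process the graphs $H[C]$, for $C\in\mathcal C$, recursively and in parallel. These are induced subgraphs of the input, so they have height at most $h$.

A cluster has at most $64m/g\le m/\sqrt g$ nodes. The recursion therefore has depth at most
\[ D=\lceil2\log N/\log g\rceil=O\bigl(\sqrt{\log N/\log\log N}\bigr). \]

Let $\lambda=O(\log^4N)$ bound the number of blocks in Lemma~\ref{lem:decomp}. At a leaf of the recursion, every path has fewer than $g^8$ edges. Suppose that every $H[C]$ becomes $b$-shallow, and take a path in $H$. Replace each block of its covered prefix by at most $b$ edges, keep the edge that follows each block, and replace the remaining suffix by at most two edges through a hub. The result has at most $\lambda(b+1)+2\le4\lambda b$ edges. Hence the input becomes $(4\lambda)^Dg^8$-shallow, and
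\[ (4\lambda)^Dg^8=2^{O(\sqrt{\log N\log\log N})}. \]

The sum of $m^2$ over the graphs at one level of the recursion grows by a factor of $O(\log^3N)$ per level. So it never exceeds $N^2\cdot2^{O(\sqrt{\log N\log\log N})}$. We assign $m^2$ processors to each graph using prefix sums, and each level then takes $(gh\log N)^{O(1)}$ time. The theorem follows with $\beta(N)=\lceil2^{K\sqrt{\log N\log\log N}}\rceil$ for a large absolute constant $K$.
\end{proof}

\section{Hopsets}\label{sec:hopsets}

We now turn to weighted graphs, which may have cycles and long paths. A \emph{$(k,\epsilon)$-hopset} of $G$ is a set of weighted edges whose addition changes no distance, and after which every pair $u\preceq v$ is joined by a path with at most $k$ edges and weight at most $(1+\epsilon)d(u,v)$.

\begin{theorem}\label{thm:hopset}
Let $0<\epsilon\le1$, and let $G$ be a directed graph with polynomially bounded positive integer weights. A deterministic PRAM algorithm computes a $(k,\epsilon)$-hopset of $G$ with $k=\Oh(1)$, in depth $\Oh(\epsilon^{-O(1)})$ and work $\Oh(n^2\epsilon^{-O(1)})$. The hopset has polynomially bounded integer weights.
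\end{theorem}

\begin{proof}
If $\epsilon<1/n$, the stated bounds allow us to compute all distances by repeated squaring. So assume that $\epsilon\ge1/n$ and, after decreasing $\epsilon$ slightly, that $1/\epsilon$ is an integer. Let $W$ be the largest weight in $G$, and set
\[ k=2\beta(n^3),\qquad \eta=\frac{\epsilon}{2\lceil\log n\rceil},\qquad h=\frac{3k}{\eta}. \]
Then $n(h+1)\le n^3$. We repeat the following iteration $\lceil\log n\rceil$ times. Here $w$ denotes the weights at the start of the iteration, and among parallel edges we keep only the lightest.

\begin{oframed}
\noindent For every integer $0\le s\le\log(2nW)$:
\begin{enumerate}
\item Let $\mu=\eta2^s/k$, and let $\widehat w(e)=\lceil w(e)/\mu\rceil$ for every edge $e$.
\item Build a DAG on $V\times\{0,\dots,h\}$. For every edge $(u,v)$ and every $i$ with $0\le i\le h-\widehat w(u,v)$, it has an edge from $(u,i)$ to $(v,i+\widehat w(u,v))$.
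\item Apply Theorem~\ref{thm:shortcuts}. For every shortcut from $(u,i)$ to $(v,j)$ with $u\ne v$, add to the graph an edge $(u,v)$ of weight $\lfloor(j-i)\mu\rfloor$.
\end{enumerate}
\end{oframed}

A shortcut from $(u,i)$ to $(v,j)$ corresponds to a walk from $u$ to $v$ whose weight is an integer and is at most $(j-i)\mu$. So the new edges change no distance, and their weights are positive and at most $h\mu\le6nW$. In particular $\widehat w\ge1$ in every iteration, and each DAG has height at most $h$. The work and depth bounds now follow from Theorem~\ref{thm:shortcuts}.

At the start of an iteration, consider a path $P$ from $u$ to $v\ne u$ with at most $k$ edges and weight at most $2nW$. Choose $s$ with $2^s\le w(P)<2^{s+1}$. Then
\[ \widehat w(P)\le w(P)/\mu+k\le2k/\eta+k\le h, \]
so $(u,0)$ reaches $(v,\widehat w(P))$ in the DAG. After the shortcuts are added, it does so with at most $k/2$ edges. Projecting this path to $V$ gives a walk from $u$ to $v$ with at most $k/2$ edges and weight at most
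\[ \mu\,\widehat w(P)\le w(P)+k\mu\le(1+\eta)w(P). \]

Now let $j\ge1$, and cut a path with at most $2^jk$ edges and weight at most $2nW$ into at most $2^j$ such paths. One iteration reduces it to at most $2^{j-1}k$ edges, and multiplies its weight by at most $1+\eta$. Start with a shortest path of $G$ and $j=\lceil\log n\rceil$. After all iterations it has at most $k$ edges, and its weight has grown by a factor of at most $(1+\eta)^{\lceil\log n\rceil}\le e^{\epsilon/2}\le1+\epsilon$. In particular, its weight stays at most $2nW$ throughout.
\end{proof}

\section{Multi-source shortest paths}\label{sec:mssp}

We first remove zero weights. As before, the case $\epsilon<1/n$ can be solved exactly by repeated squaring within our bounds, so let $\epsilon\ge1/n$. Let $K=\lceil4n/\epsilon\rceil$, and replace every weight $w$ by $Kw+1$. A finite distance $d$ becomes a distance $d'\in[Kd,Kd+n]$. If $d'\le\delta'\le(1+\epsilon/2)d'$, then
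\[ d\le\lfloor\delta'/K\rfloor\le(1+\epsilon/2)d+\epsilon/2. \]
The integer $\lfloor\delta'/K\rfloor$ is thus $0$ when $d=0$, and is at most $(1+\epsilon)d$ when $d\ge1$. So we may assume that all weights are positive.

\begin{proof}[Proof of Theorem~\ref{thm:mssp}]
Use Lemma~\ref{lem:sim} to construct the hopset of Theorem~\ref{thm:hopset} in $\Oh(\epsilon^{-O(1)})$ rounds, and route each hopset edge to its endpoints. Then apply Lemma~\ref{lem:detect} to the augmented graph with hop bound $k=\Oh(1)$.
\end{proof}

For one source, we can run $k$ Bellman--Ford iterations on the PRAM in place of Lemma~\ref{lem:detect}. This gives the following.

\begin{lemma}\label{lem:approx}
Let $0<\epsilon\le1$. In a directed graph with polynomially bounded non-negative integer weights and a source $s$, a deterministic PRAM algorithm computes, for every node $v$, an estimate in $[d(s,v),(1+\epsilon)d(s,v)]$ that is an integer or $\infty$. It has depth $\Oh(\epsilon^{-O(1)})$ and work $\Oh(n^2\epsilon^{-O(1)})$.
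\end{lemma}

\section{Exact single-source shortest paths}\label{sec:sssp}

Approximate distances that obey the triangle inequality can be used to reweight the graph so that all distances from the source are halved~\cite{KS}. Following Rozho\v{n} et al.~\cite{RHMGZ}, we enforce this inequality gradually. A function $\delta\colon V\to\mathbb Z_{\ge0}$ is \emph{$(a,\Delta)$-smooth} if
\[ \delta(v)\le\delta(u)+a\,d(u,v)+\Delta\qquad\text{for all }u,v\in V. \]

\begin{lemma}\label{lem:smooth}
Let $a=O(\log n)$ and $\Delta\le n^{O(1)}$ be positive integers, and let $\delta$ be $(a,\Delta)$-smooth with polynomially bounded values. Define
\[ f(v)=\min_u\bigl(\delta(u)+(a+1)\,d(u,v)\bigr). \]
In depth $\Oh(1)$ and work $\Oh(n^2)$ we can compute an $(a+1,\Delta/2)$-smooth function $\delta'$ with $f\le\delta'\le\delta$.
\end{lemma}

\begin{proof}
We have $f\le\delta$, and $f$ is $(a+1,0)$-smooth by the triangle inequality. So it suffices to compute an integer function between $f$ and $f+\Delta/2$, and take its pointwise minimum with $\delta$.

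Let $\Lambda=(a+1)\Delta$. Fix $v$, and let $u$ attain the minimum in $f(v)$. Then
\[ \delta(u)+(a+1)d(u,v)\le\delta(v)\le\delta(u)+a\,d(u,v)+\Delta, \]
so $d(u,v)\le\Delta$ and $\delta(u)\le\delta(v)$. For every node $x$ on a shortest path from $u$ to $v$, smoothness now gives
\begin{equation}\label{eq:band}
\delta(v)-\Lambda\le\delta(x)\le\delta(u)+\Lambda\le\delta(v)+\Lambda.
\end{equation}

For each integer $j$, let $V_j=\{x:(j-1)\Lambda\le\delta(x)<(j+2)\Lambda\}$. Form the disjoint union of the non-empty graphs $G[V_j]$, with all weights multiplied by $a+1$. Add a source with an edge of weight $\delta(x)-(j-1)\Lambda$ to the copy of $x$ in $V_j$, for every $j$ and every $x\in V_j$. This graph has $3n+1$ nodes.

Let $j=\lfloor\delta(v)/\Lambda\rfloor$. By~\eqref{eq:band}, the shortest path from $u$ to $v$ lies in $V_j$. Hence the distance from the new source to the copy of $v$ in $V_j$ is exactly $f(v)-(j-1)\Lambda$, which is less than $2\Lambda$. One call to Lemma~\ref{lem:approx} with $\epsilon=1/(4a+4)$ estimates all these distances with additive error at most $2\epsilon\Lambda=\Delta/2$.
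\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sssp} and Theorem~\ref{thm:pram}(1)]
Use Lemma~\ref{lem:approx} to discard the nodes that the source $s$ does not reach. All distances from $s$ are now at most some $D=n^{O(1)}$. Choose a positive integer $r=O(\log n)$ with $2^{r-1}\ge rD$.

Set $\delta(s)=0$, and $\delta(v)=rD$ for $v\ne s$. This function is $(r,2^{r-1})$-smooth. Apply Lemma~\ref{lem:smooth} $r$ times. Every application preserves $\delta(s)=0$. It also preserves the bound $\delta(v)\ge r\,d(s,v)$, because $f$ inherits this bound when $a\ge r$. The final function is $(2r,1/2)$-smooth. Since it is integral, it is $(2r,0)$-smooth.

Let $\varphi(v)=\lceil\delta(v)/(2r)\rceil$. Then $\varphi(s)=0$, $\varphi(v)\ge d(s,v)/2$, and $\varphi(v)\le\varphi(u)+w(u,v)$ for every edge $(u,v)$. Replace each weight by the non-negative integer $w(u,v)+\varphi(u)-\varphi(v)$. The distance to $v$ becomes $d(s,v)-\varphi(v)\le d(s,v)/2$.

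After $\lfloor\log D\rfloor+1$ repetitions, all distances from $s$ are zero, and the sum of the potentials $\varphi(v)$ equals the original distance to $v$. The partial sums lie in $[0,D]$, so the weights remain polynomially bounded. In total we make $O(\log^2n)$ calls to Lemma~\ref{lem:smooth}.

To obtain a tree, run this algorithm on the positive weights $nw+1$. Shortest paths for these weights are also shortest for $w$, and each reachable node other than $s$ takes any tight incoming edge as its parent edge. Lemma~\ref{lem:sim} gives the bound for the \clique.
\end{proof}

\section{Other applications}\label{sec:scc}

Once shortcuts are available, Lemma~\ref{lem:probe} gives a balanced divide-and-conquer algorithm for strongly connected components.

\begin{proof}[Proof of Theorem~\ref{thm:pram}(2)]
Apply Theorem~\ref{thm:hopset} with unit weights and $\epsilon=1$. The augmented graph $G'$ has the same reachability relation as $G$, and is $k$-shallow for $k=\Oh(1)$. Call a set $U$ \emph{convex} if every walk that starts and ends in $U$ stays in $U$. A convex set is a union of strongly connected components, and it induces a $k$-shallow subgraph of $G'$.

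We split convex sets recursively, starting with $V$. Let $F=G'[U]$ and $m=|U|$. If $m<64$, we solve the problem directly. Otherwise, let $\tau$ be the power of two in $(m/128,m/64]$, and apply Lemma~\ref{lem:probe} with all the graphs $F_i$ equal to $F$.
\begin{itemize}
\item If it returns $(i,\sigma,Y)$, then $C=R^\sigma_F(Y)$ satisfies $\tau/4\le|C|\le m/2$. We split $U$ into $C$ and $U\setminus C$, placing $C$ last if $\sigma=+$ and first if $\sigma=-$.
\item If it returns a $\tau$-heavy node $c$, we split $U$ into $U\setminus R_F^+(c)$, $R_F^+(c)\cap R_F^-(c)$ and $R_F^+(c)\setminus R_F^-(c)$, in this order. The middle part is the component of $c$, and each of the other parts has at most $m-\tau$ nodes.
\end{itemize}
In both cases no edge leads from a later part to an earlier one, so the parts are convex and correctly ordered. Every part that needs further splitting has at most $(1-1/512)m$ nodes. The recursion therefore has $O(\log n)$ levels, and the sets at one level are disjoint. This gives depth $\Oh(1)$ and work $\Oh(n^2)$, and Lemma~\ref{lem:sim} gives the bound for the \clique.
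\end{proof}

\section{Discussion}

Exact directed SSSP can be solved in sub-polynomial time in the \clique with neither randomness nor fast matrix multiplication. Several questions remain.

The first is whether a deterministic algorithm can run in polylogarithmically many rounds. Taking $g=n^{\Omega(1)}$ in Lemma~\ref{lem:decomp} shrinks the clusters polynomially while losing only polylogarithmic factors in cost and in the number of blocks. However, we find clusters and hubs one at a time, so the running time is polynomial in $g$. We do not know how to make the restarts in Step~(4) parallel.

Second, our PRAM algorithm does quadratic work even on sparse graphs. This is harmless in the \clique, which carries about $n^2$ messages per round, but it leaves the transitive closure bottleneck open for sparse inputs. By Hesse's bound~\cite{Hesse}, almost-linear work with sub-polynomial depth cannot come from shortcutting the whole graph there.

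Finally, our exact algorithm relies on scaling, which needs integer weights and is specific to one source. We leave deterministic extensions to negative weights, to real weights and to many sources open.

\end{document}
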